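# Separable scalarizing methods for multiobjective programming problems: bounds on the number of subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The combined scalarizing method, like the weighted sum, $\epsilon$-constraint, hybrid, Benson and elastic methods that it contains, minimizes a sum of functions of the individual objectives. We ask how many problems of this separable form are needed to generate all $N$ nondominated points of a problem with $p$ objectives, when the summands need not be convex. Existing methods give the bound $O(N^{\lfloor p/2\rfloor})$. For four objectives and any finite outcome set, we show that $4N+1$ problems suffice. For fixed $p\ge4$ other than $5$ and $7$, and integer outcomes in $[0,U]^p$ with $N\le U\le N^{O(1)}$, we determine the worst-case number for deterministic methods up to logarithmic factors. Its exponent is $p/2-1$ for even $p$ and $(p-3)/2+4/(p^2-4p+11)$ for odd $p\ge9$. For $p=5$ and $p=7$ we confine the exponent to $[5/4,3/2]$ and $[17/8,7/3]$, respectively.

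**Keywords:** Multiple objective programming, Scalarization method, Separable functions, Nondominated set, Local upper bounds, Oracle complexity.

## 1 Introduction

A multiobjective optimization problem (MOP) is usually solved through a sequence of single objective programs (SOPs). Ehrgott [9] compared the standard choices for integer problems, and Ehrgott and Ruzika [10] added slack and surplus variables to the $\epsilon$-constraint method. Rastegar and Khorram [14] united five well-known methods in the combined problem

$$
\min\Big\{\sum_{i=1}^p\big(\lambda_if_i(x)-\gamma_is_i^++\mu_is_i^-\big)\;:\;f_i(x)+s_i^+-s_i^-\le\alpha_i,\ \ s_i^\pm\ge0,\ \ x\in X\Big\}.\tag{1.1}
$$

For $0\le\gamma_i\le\mu_i$, eliminating $s^\pm$ turns (1.1) into the minimization of $\sum_i\varphi_i(f_i(x))$, where

$$
\varphi_i(t)=\lambda_it+\max\{\gamma_i(t-\alpha_i),\ \mu_i(t-\alpha_i)\}.
$$

All these methods are therefore *separable*: each objective is penalized on its own, and the penalties are added. The results of [14] describe which solutions one such problem can produce. We study how many are needed to produce the whole nondominated set, with complete freedom in the choice of the $\varphi_i$.

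For particular scalarizations this number has been studied at length. Let $N$ be the number of nondominated points and $p$ the number of objectives. Laumanns et al. [13] needed $O(N^{p-1})$ problems. Dächert and Klamroth [7] obtained a linear bound for $p=3$. Klamroth et al. [12] described the unexplored region as a union of boxes. By results of Boissonnat et al. [3] and Kaplan et al. [11], the number of these boxes is $\Theta(N^{\lfloor p/2\rfloor})$ in the worst case. Later algorithms [6, 17] build on this description, and to our knowledge $O(N^{\lfloor p/2\rfloor})$ is the best published bound for separable scalarizations. Sylva and Crema [16] need only $N+1$ problems, but theirs are not separable, since each point found adds a disjunction coupling all the objectives.

We lower the exponent $\lfloor p/2\rfloor$ for every $p\ge4$. For four objectives and a finite outcome set, $4N+1$ separable problems suffice (Theorem 4.1). For fixed $p\ge5$ we assume integer outcomes in $[0,U]^p$, and our upper bounds contain a factor $\log U$ (Theorem 5.6). We also prove lower bounds, for $U\ge N$, on every deterministic method that learns about the MOP only through separable SOPs (Theorems 6.2 and 6.4). When $U$ is polynomial in $N$ and $p\notin\{5,7\}$, the two sides agree up to logarithmic factors, with exponent

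$$
\theta_p=\frac p2-1\quad(p\text{ even}),\qquad\theta_p=\frac{p-3}2+\frac4{p^2-4p+11}\quad(p\text{ odd}).\tag{1.2}
$$

For $p=5$ and $p=7$ a gap remains. All these results count scalarized problems. The functions $\varphi_i$ that we use are in general nonconvex and have large coefficients, and we make no claim about the time needed to solve one problem.

Several tools are borrowed. Covering by threshold sets, and the exchange of coordinates used in our lower bounds, are classical in the study of threshold functions; see Chvátal and Hammer [5]. The dyadic classes of Section 5 come from range searching [2], and the pairing of coordinates there was suggested by the charging argument of [3]. The use of entropy inequalities to show that one of several projections is small follows Abo Khamis et al. [1].

Section 2 collects the definitions, and Section 3 introduces the general separable problem. Section 4 treats four objectives. Sections 5 and 6 contain the upper and lower bounds for general $p$, and Section 7 summarizes the results.

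## 2 Preliminaries and basic definitions

We consider the MOP

$$
\min_{x\in X}\ f(x)=(f_1(x),\dots,f_p(x)),\tag{2.1}
$$

whose outcome set $Y=f(X)$ is assumed finite and nonempty. For vectors, $y\leqq y'$ and $y<y'$ are meant in every component. A point $y\in Y$ is *nondominated* if no other $y'\in Y$ satisfies $y'\leqq y$. These points form the set $Y_{nd}$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $p$.

**Definition 2.1.** The *search region* of a finite set $Z\subset\mathbb R^p$ is

$$
\mathcal S(Z)=\{y\in\mathbb R^p:\text{no }z\in Z\text{ satisfies }z\leqq y\}.
$$

For $u\in(\mathbb R\cup\{+\infty\})^p$ put $\mathcal B(u)=\{y\in\mathbb R^p:y<u\}$. The maximal vectors $u$ with $\mathcal B(u)\subseteq\mathcal S(Z)$ are the *local upper bounds* of $Z$. They form the set $\mathcal L(Z)$.

We use two elementary facts; see [12]. First, $\mathcal L(Z)$ is finite and its boxes cover $\mathcal S(Z)$. Second, $u\in\mathcal L(Z)$ if and only if no $z\in Z$ satisfies $z<u$ and every finite component $u_j$ has a *defining point*. This is a point $z\in Z$ with $z_j=u_j$ and $z_i<u_i$ for all $i\ne j$.

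We write $H$ for Shannon entropy and $I$ for mutual information. The following is a weighted form of Shearer's inequality [4].

**Lemma 2.2.** Let $u_1,\dots,u_p$ and $A=(A_1,\dots,A_k)$ be random variables with finitely many values, and let $\omega,\omega_1,\dots,\omega_p\ge0$. Suppose that for every $r$, the indices $j$ for which $A_r$ is a function of $u_j$ have total weight at least $\omega$. Then

$$
\omega H(A)+\sum_j\omega_jH(u_j\mid A)\le\sum_j\omega_jH(u_j).
$$

**Proof.** By the chain rule,

$$
H(u_j)-H(u_j\mid A)=\sum_rI(u_j;A_r\mid A_1,\dots,A_{r-1}).
$$

Each term is nonnegative, and it equals $H(A_r\mid A_1,\dots,A_{r-1})$ when $A_r$ is a function of $u_j$. Multiply by $\omega_j$ and add over $j$. $\square$

## 3 A general separable scalarized problem

For functions $\varphi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ consider

$$
\min_{x\in X}\ \Phi(f(x)),\qquad\text{where }\Phi(y)=\sum_{i=1}^p\varphi_i(y_i).\tag{3.1}
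$$

The value $+\infty$ expresses hard bounds on the objectives. A *separable method* chooses such problems one after another and learns about $Y$ only from the answers. Each answer is the outcome vector of an arbitrary optimal solution, or a report that $\Phi=+\infty$ on $Y$.

**Definition 3.1.** $M_p(N,U)$ is the least number of problems (3.1) with which a deterministic separable method can determine $Y_{nd}$ for every $Y\subseteq\{0,\dots,U\}^p$ with $|Y_{nd}|\le N$.

**Definition 3.2.** A set $D\subseteq\mathbb R^p$ is *separable* if $D=\{y:\sum_i\psi_i(y_i)\le0\}$ for nondecreasing functions $\psi_i:\mathbb R\to\mathbb Z$ with finitely many values.

**Lemma 3.3.** If $D$ is separable, one SOP (3.1) with finite, strictly increasing $\varphi_i$ either returns a point of $Y_{nd}\cap D$ or proves that $Y\cap D=\emptyset$.

**Proof.** Take $\varphi_i(t)=\psi_i(t)+\arctan(t)/(p\pi)$. These functions are strictly increasing, so every optimal outcome is nondominated. Also $\Phi<1/2$ on $D$ and $\Phi>1/2$ outside $D$. $\square$

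We call this a *test* of $D$. It *succeeds* in the first case and *fails* in the second. All our tests come from one construction, which merges many boxes into a single separable set.

**Definition 3.4.** A nonempty finite set of vectors in $(\mathbb R\cup\{+\infty\})^p$ is a *ribbon* if there are distinct indices $i,j,l$ such that

1. all its members agree in the components outside $\{i,j,l\}$, and
2. no two members $u,u'$ satisfy both $u_i<u_i'$ and $u_j<u_j'$.

No condition is placed on component $l$.

**Lemma 3.5.** If $\{u^1,\dots,u^n\}$ is a ribbon, then $\bigcup_k\mathcal B(u^k)$ is separable.

**Proof.** Put

$$
\nu(t)=|\{k:u_l^k\le t\}|,\qquad\nu_k=|\{k':u_l^{k'}<u_l^k\}|.
$$

Then $t<u_l^k$ if and only if $\nu(t)\le\nu_k$. Let $w_k=(n+1)^{\nu_k}$ and $W=\sum_kw_k$, and define

$$
\psi_i(t)=\sum_{k:\,u_i^k\le t}w_k,\qquad\psi_j(t)=\sum_{k:\,u_j^k\le t}w_k,\qquad\psi_l(t)=(n+1)^{\nu(t)}-W.
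$$

Given $y$, let

$$
K_-=\{k:y_i<u_i^k,\ y_j<u_j^k\},\qquad K_+=\{k:y_i\ge u_i^k,\ y_j\ge u_j^k\}.
$$

By condition 2, at least one of these sets is empty. Moreover,

$$
\psi_i(y_i)+\psi_j(y_j)+\psi_l(y_l)=(n+1)^{\nu(y_l)}-\sum_{k\in K_-}w_k+\sum_{k\in K_+}w_k.\tag{3.2}
$$

If some $k\in K_-$ has $y_l<u_l^k$, then $K_+=\emptyset$ and $w_k\ge(n+1)^{\nu(y_l)}$, so (3.2) is at most $0$. Otherwise every $k\in K_-$ has $w_k\le(n+1)^{\nu(y_l)-1}$, so (3.2) is positive.

For $m\notin\{i,j,l\}$ let $\psi_m(t)$ be $0$ if $t<u_m^1$ and $W$ otherwise. Since (3.2) is at least $1-W$, the full sum is positive whenever one of these terms is nonzero. $\square$

Let $c_p(N)$ be the least number $c$ such that, whenever $|Z|\le N$, the region $\mathcal S(Z)$ is a union of at most $c$ separable sets. For integer outcomes, this number controls the number of SOPs.

**Theorem 3.6.** $M_p(N,U)\le N+1+p\,c_p(N)\ln(U+1)$.

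**Proof.** Let $Z$ be the set of points returned by successful tests so far. Let $R$ be the set of points of $\{0,\dots,U\}^p\cap\mathcal S(Z)$ that lie in no set whose test has failed. While $R\ne\emptyset$, write $\mathcal S(Z)$ as a union of at most $c_p(N)$ separable sets, and test the one containing the most points of $R$.

A success adds a new nondominated point to $Z$, so there are at most $N$ successes. The set $R$ never grows, and a failure multiplies $|R|$ by at most $1-1/c_p(N)$. Hence there are at most $1+c_p(N)\ln\big((U+1)^p\big)$ failures.

A nondominated point outside $Z$ always lies in $R$. Thus $Z=Y_{nd}$ when the method stops. $\square$

## 4 A problem with four objectives

For four objectives, a sweep along the last objective gives a linear bound. The outcomes need not be integers.

**Theorem 4.1.** Let $p=4$, let $Y$ be finite, and let $N=|Y_{nd}|$. Then $Y_{nd}$ can be generated with at most $4N+1$ SOPs (3.1), without knowing $N$ in advance.

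**Proof.** Write $\bar y=(y_1,y_2,y_3)$, and let $Z$ be the set of points returned by successful tests. Call $u\in(\mathbb R\cup\{+\infty\})^3$ *settled* if for every $y\in Y$ with $\bar y<u$ there is $z\in Z$ with $\bar z<u$ and $z_4\le y_4$. A settled vector remains settled as $Z$ grows.

*Settling a group.* Let $\mathcal G$ be a nonempty finite set of pairwise incomparable vectors $u$ that agree in one of their three components. Put

$$
g(u)=\min\{z_4:z\in Z,\ \bar z<u\},\qquad\min\emptyset=+\infty.
$$

The vectors $(u,g(u))$, $u\in\mathcal G$, form a ribbon with $l=4$. The union of their boxes contains no point of $Z$. Test this union. After a success, add the new point to $Z$, update $g$, and repeat. After the first failure, all members of $\mathcal G$ are settled.

*The sweep.* We *process* points $z^1,z^2,\dots$ of $Z$ one at a time, and put $\mathcal L_k=\mathcal L(\{\bar z^1,\dots,\bar z^k\})$. First settle $\mathcal L_0=\{(+\infty,+\infty,+\infty)\}$.

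At step $k\ge1$, stop if every point of $Z$ has been processed. Otherwise let $z^k$ be an unprocessed point of $Z$ with least fourth component. Every $u\in\mathcal L_k\setminus\mathcal L_{k-1}$ has $\bar z^k$ as a defining point, so $u_i=z_i^k$ for some $i\le3$. These vectors therefore fall into at most three groups of the above kind. Settle them, so that all of $\mathcal L_k$ is settled.

There are at most $N$ successful tests and at most $1+3N$ failed tests.

*Correctness.* We show by induction that no unprocessed nondominated point has a smaller fourth component than a processed point. Suppose this holds after $k$ steps. If unprocessed nondominated points exist, let $y$ be one with least fourth component.

No $m\le k$ satisfies $\bar z^m\leqq\bar y$, since $z^m$ would then dominate $y$. Hence $\bar y<u$ for some $u\in\mathcal L_k$. As $u$ is settled, some $z\in Z$ satisfies $\bar z<u$ and $z_4\le y_4$. This $z$ is unprocessed, because $u\in\mathcal L_k$. So the method does not stop, and $z_4^{k+1}=y_4$. This completes the induction and shows that the method stops only when all of $Y_{nd}$ has been processed. $\square$

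**Remark 4.2.** Theorem 4.1 is an analogue for four objectives of the linear bound of [7] for three. The bound of [7] needs only $\epsilon$-constraint problems. Remark 6.3 shows that convex scalarizing functions cannot give a linear bound for four objectives.

## 5 Problems with more than four objectives

We now bound $c_p(N)$ for $p\ge5$ by partitioning the local upper bounds into few ribbons.

### 5.1 Classes of local upper bounds

Let $|Z|=N\ge2$. For each $i$, number the points of $Z$ from $1$ to $N$ in nondecreasing order of component $i$, and let $r_i(z)$ be the number of $z$. With $\rho_i(t)=|\{z\in Z:z_i\le t\}|$, we have $z_i\le y_i$ if and only if $r_i(z)\le\rho_i(y_i)$. Preimages of separable sets under $(\rho_1,\dots,\rho_p)$ are separable. We may thus assume that every component takes each of the values $1,\dots,N$ exactly once on $Z$.

In a local upper bound, write $N+1$ for $+\infty$. Take $N+1$ times the $j$th unit vector as the defining point of a component $u_j=N+1$. Then every component $u_j$ has a unique defining point $z^j$, and $z^j$ depends only on $u_j$.

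For $i\ne j$ we have $0\le z_i^j<u_i\le N+1$. Let $\ell_{ji}\ge0$ be the position of the highest binary digit in which $z_i^j$ and $u_i$ differ. The local upper bounds with a given array $(\ell_{ji})$ form a *class*. There are $O(\log^{p(p-1)}N)$ classes. Fix one, and define on it

$$
P_{ji}(u)=\lfloor u_i/2^{\ell_{ji}}\rfloor=\lfloor z_i^j/2^{\ell_{ji}}\rfloor+1.
$$

For each $i$, list the indices $j\ne i$ in nondecreasing order of $\ell_{ji}$. Call the first one $t(i)$ and the second one $t'(i)$.

**Lemma 5.1.** The following hold on a class.

(a) $P_{ji}$ is a function of $u_i$, and it is also a function of $u_j$.

(b) If $P_{ji}(u)\le P_{ji}(u')$ for all $i\ne j$, then $u_j'\le u_j$. In particular, $u_j$ is a function of $(P_{ji})_{i\ne j}$.

(c) $P_{ji}$ is a function of $P_{t(i)i}$, and hence of $u_{t(i)}$. If $j\ne t(i)$, it is also a function of $P_{t'(i)i}$.

**Proof.** Part (a) follows from the two expressions for $P_{ji}$. Part (c) follows from the choice of $t(i)$ and $t'(i)$.

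Under the hypothesis of (b), the defining point $z^j$ of $u_j$ satisfies $z_i^j<u_i'$ for all $i\ne j$. If also $u_j<u_j'$, then $z^j\in Z$ and $z^j<u'$, which is impossible. $\square$

Let $\Omega$ be any nonempty subset of the class, and let $u$ be uniformly distributed on $\Omega$. We take entropies to base $N+1$, so that $H(u_j)\le1$. Call a number $\theta$ *admissible* if $\Omega$ contains a ribbon with at least $\frac12(N+1)^{-\theta}|\Omega|$ members. Any number larger than an admissible number is admissible. We write $u_{-J}$ for the tuple of components outside $J$.

**Lemma 5.2.** For distinct $i,j,l$, the following numbers are admissible:

(i) $H(u_{-\{i,j\}})$, and hence $H(u)$;

(ii) $H(u_{-\{i,j,l\}})$, provided that $t(l)\notin\{i,j\}$;

(iii) $H(K)+\frac12H(u_l\mid K)$, where $K=u_{-\{i,j,l\}}$.

**Proof.** A random variable of entropy $\theta$ takes some value with probability at least $(N+1)^{-\theta}$. For (i) and (ii) it is therefore enough to show that the fibres of the given tuple are ribbons.

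On such a fibre, $P_{jm}$ is constant for all $m\notin\{i,j\}$. For $m=l$ in case (ii), this follows from Lemma 5.1(c). By Lemma 5.1(b), $u_i\le u_i'$ then implies $u_j'\le u_j$, as required.

For (iii), fix a value $k$ of $K$ and put $C=(P_{li},P_{lj})$. By Lemma 5.1, on the fibre $K=k$ the variables $C$ and $u_l$ determine each other, and

$$
C(u)\leqq C(u')\ \Longrightarrow\ u_l'\le u_l.\tag{5.1}
$$

Order the values $c$ of $C$ componentwise, and let $w(c)$ be their conditional probabilities. Let $\lambda(c)$ be the largest weight of a chain with top element $c$. Distinct comparable elements have disjoint intervals $(\lambda(c)-w(c),\lambda(c)]$. So the elements whose intervals contain a given real number form an antichain. Integrating the weight of this antichain gives

$$
(\text{largest chain weight})\cdot(\text{largest antichain weight})\ge\sum_cw(c)^2\ge(N+1)^{-H(u_l\mid K=k)},
$$

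where the last step is Jensen's inequality. Hence some chain or antichain has weight at least $(N+1)^{-H(u_l\mid K=k)/2}$.

The members of the fibre whose values $C$ lie in an antichain form a ribbon for the pair $(i,j)$. Indeed, members with different $C$ are ordered oppositely in components $i$ and $j$. Distinct members with equal $C$ agree outside $\{i,j\}$ and are incomparable.

A chain splits into two parts: the elements whose first entry exceeds that of their predecessor, and the remaining elements. First entries are distinct in the first part, and second entries are distinct in the second. In the first part, $u_i<u_i'$ implies $C(u)\leqq C(u')$. By (5.1), that part gives a ribbon for the pair $(i,l)$. Likewise, the second part gives a ribbon for the pair $(j,l)$.

For every $k$ we thus obtain a ribbon of probability at least

$$
\tfrac12\Pr(K=k)\,(N+1)^{-H(u_l\mid K=k)/2}.
$$

Averaging the logarithm of this quantity over the distribution of $K$ proves (iii). $\square$

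### 5.2 An even number of objectives

The map $t$ on $\{1,\dots,p\}$ has no fixed point. The next lemma holds for every $p$, and it will settle the even case.

**Lemma 5.3.** If $t$ has exactly $m$ cycles of length two, then $\max\{p/3,\ (p+m)/3-1\}$ is admissible.

**Proof.** Let $S=(P_{t'(i)i})_{1\le i\le p}$. By Lemma 5.1, $u_j$ is determined by $S$ and by those $u_i$ with $t(i)=j$. By induction from the indices that have no preimage, $S$ determines $u_j$ whenever $j$ lies on no cycle of $t$. It follows that, given $S$, the components belonging to one cycle $c$ determine each other. Let $\sigma_c\in[0,1]$ be their common conditional entropy given $S$.

The $i$th entry of $S$ is a function of each of $u_i$, $u_{t(i)}$ and $u_{t'(i)}$. Lemma 2.2 with unit weights gives

$$
3H(S)+\sum_c|c|\,\sigma_c\le p.\tag{5.2}
$$

Let $\sigma$ be the largest $\sigma_c$ among the cycles of length two, with $\sigma=0$ if $m=0$. Apply Lemma 5.2(i) to a cycle of length two attaining $\sigma$, or use $H(u)$ if $m=0$. This shows that $H(S)+\sum_c\sigma_c-\sigma$ is admissible. By (5.2), this number is at most

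$$
\frac p3+\sum_c\Big(1-\frac{|c|}3\Big)\sigma_c-\sigma\ \le\ \frac p3+\Big(\frac m3-1\Big)\sigma.
$$

The claim follows because $0\le\sigma\le1$. $\square$

### 5.3 An odd number of objectives

Write $p=2n+3$ and $\Delta=n^2+n+2$. Then $\theta_p=n+1/\Delta$.

**Lemma 5.4.** If $n\ge3$, then $n+1/\Delta$ is admissible.

**Proof.** If $t$ has at most $n$ cycles of length two, Lemma 5.3 shows that $n$ is admissible. So assume that there are $n+1$ such cycles, and let $e$ be the remaining index. Put $a=t(e)$ and $b=t(a)$. Call the $n$ cycles other than $\{a,b\}$ the *blocks*, and call their indices *ordinary*.

*Notation.* Let $K_r$ be the pair of components of $u$ in block $r$. Let $K=(K_1,\dots,K_n)$, and let $K_{-r}$ be this tuple without $K_r$. Define

$$
Q=(P_{ji}:\ j\text{ ordinary},\ i\text{ outside the block of }j),
$$

$$
B=(P_{ab},P_{ba}),\qquad C=(P_{ea},P_{eb}),\qquad R=(Q,B),
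$$

and let $V_j=(P_{ji}:i\text{ ordinary})$ for $j\in\{a,b,e\}$.

By Lemma 5.1, $Q$ is a function of $K$, and $B$ is a function of each of $u_a$ and $u_b$. Also $C$ is a function of each of $B$ and $u_e$. Given $Q$, the two components of a block determine each other. Hence

$$
\kappa:=\sum_rH(K_r\mid Q)=\frac12\sum_{j\text{ ordinary}}H(u_j\mid Q).\tag{5.3}
$$

Put $\beta=H(B\mid Q)$, $\eta=H(C\mid Q)$, $v=H(V_a\mid R)$ and $\xi_j=H(u_j\mid R)$. Then

$$
\beta+\xi_a=H(u_a\mid Q),\qquad\beta+\xi_b=H(u_b\mid Q),\qquad\eta+\xi_e\le H(u_e\mid Q).\tag{5.4}
$$

*An averaging inequality.* Let $D=(D_1,\dots,D_n)$, where each $D_r$ is a function of $K_r$. Then

$$
H(R,D,K_{-r})\le H(R)+H(D\mid R)+\sum_{s\ne r}\big(H(K_s\mid Q)-H(D_s\mid R)\big).
$$

Since $\sum_sH(D_s\mid R)\ge H(D\mid R)$, averaging over $r$ gives

$$
\frac1n\sum_rH(R,D,K_{-r})\le H(Q)+\beta+\frac{n-1}n\kappa+\frac1nH(D\mid R).\tag{5.5}
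$$

*Three admissible numbers.* Since $t(e)=a$, Lemma 5.2(ii) with $l=e$ shows that $H(K_{-r},u_a,u_b)$ is admissible for each $r$. By Lemma 5.1, $u_b$ is determined by $B$, $V_b$ and $u_a$. Also $H(u_a\mid R,V_a)=\xi_a-v$. Apply (5.5) to $D=(V_a,V_b)$, with its entries grouped by blocks. We find that

$$
E_1=H(Q)+\beta+\frac{n-1}n\kappa+\frac{v+\xi_b}n+\xi_a-v
$$

is admissible.

Since $t(b)=a$, Lemma 5.2(ii) with $l=b$ shows that $H(K_{-r},u_a,u_e)$ is admissible for each $r$. Here $u_e$ is determined by $B$ and $V_e$, and then $u_a$ is determined by $B$, $V_a$ and $u_e$. By (5.5) with $D=(V_a,V_e)$, the number

$$
E_2=H(Q)+\beta+\frac{n-1}n\kappa+\frac{v+\xi_e}n
$$

is admissible.

Finally, $u_e$ is determined by $K$ and $C$, so $H(u_e\mid K)\le\eta$. Also $H(K)\le H(Q)+\kappa$. By Lemma 5.2(iii) with $l=e$, the number

$$
E_3=H(Q)+\kappa+\eta/2
$$

is admissible.

*Their weighted mean.* Adding with weights $n^2$, $n$ and $2$, whose sum is $\Delta$, we get

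$$
\begin{aligned}
n^2E_1+nE_2+2E_3={}&\Delta H(Q)+(n^2+1)\kappa+n^2(\beta+\xi_a)+n(\beta+\xi_b)\\
&+(\eta+\xi_e)-(n^2-n-1)v.
\end{aligned}
$$

Set $\omega_j=(n^2+1)/2$ for ordinary $j$, and $\omega_a=n^2$, $\omega_b=n$, $\omega_e=1$. By (5.3) and (5.4),

$$
n^2E_1+nE_2+2E_3\le\Delta H(Q)+\sum_j\omega_jH(u_j\mid Q).\tag{5.6}
$$

Each entry $P_{ji}$ of $Q$ is a function of each of $u_j$, $u_i$ and $u_{t(i)}$, and these three indices are distinct. For every $i$ we have $\omega_i+\omega_{t(i)}\ge n^2+1$. So their total weight is at least $\frac32(n^2+1)$, which is at least $\Delta$ because $n\ge3$.

By Lemma 2.2, the right side of (5.6) is at most

$$
\sum_j\omega_j=n(n^2+1)+n^2+n+1=n\Delta+1.
$$

Hence one of $E_1,E_2,E_3$ is at most $n+1/\Delta$. $\square$

For five objectives we have a weaker estimate.

**Lemma 5.5.** If $p=5$, then $3/2$ is admissible.

**Proof.** Consider the graph with edges $\{i,t(i)\}$, which has no isolated vertex. If it has no two disjoint edges, it is a star with some centre $c$, and $t(i)=c$ for all $i\ne c$. By Lemma 5.1, $u_c$ then determines $u$, so $H(u)\le1$.

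Otherwise the five indices can be written as $i,\ t(i),\ i',\ t(i'),\ j$. Put

$$
A=(P_{ji},P_{jt(i)}),\qquad A'=(P_{ji'},P_{jt(i')}).
$$

Then $u_j$ and $(A,A')$ determine each other. Also $A$ is a function of $u_{t(i)}$, and $A'$ is a function of $u_{t(i')}$. Therefore

$$
H(u_j\mid u_{t(i)})+H(u_j\mid u_{t(i')})\le2H(u_j)-H(A)-H(A')\le H(u_j)\le1.
$$

By symmetry we may assume that $H(u_j,u_{t(i)})\le3/2$. This entropy is admissible by Lemma 5.2(ii), applied to the pair $i',t(i')$ with $l=i$. $\square$

### 5.4 The resulting bound

Put $\bar\theta_5=3/2$, $\bar\theta_7=7/3$, and $\bar\theta_p=\theta_p$ for all other $p\ge6$.

**Theorem 5.6.** For fixed $p\ge5$ and $N,U\ge2$,

$$
c_p(N)=O\big(N^{\bar\theta_p}\log^{p^2}N\big),\qquad M_p(N,U)=O\big(N^{\bar\theta_p}\log^{p^2}N\,\log U\big).
$$

**Proof.** The number $\bar\theta_p$ is admissible for every nonempty subset of every class. For even $p\ge6$ and for $p=7$, this follows from Lemma 5.3 and $m\le\lfloor p/2\rfloor$. For odd $p\ge9$ it is Lemma 5.4, and for $p=5$ it is Lemma 5.5.

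A class has at most $(N+1)^p$ members. Repeatedly removing a ribbon of the guaranteed size exhausts it after $O(N^{\bar\theta_p}\log N)$ steps. There are $O(\log^{p(p-1)}N)$ classes, so Lemma 3.5 gives the first bound. Theorem 3.6 gives the second. $\square$

**Remark 5.7.** For outcomes in $\{0,\dots,U\}^p$, only the values of $\varphi_i$ at integers matter. The arctangent term in Lemma 3.3 can then be replaced by $t/(2pU+1)$, and $\psi_i$ can be interpolated linearly between consecutive integers. Like the summands of (1.1), the resulting $\varphi_i$ are continuous and piecewise linear. They have $O(N)$ breakpoints in place of one, and they need not be convex.

## 6 Lower bounds for separable methods

In this section the $\varphi_i$ are arbitrary, and they need not even be monotone.

Let $G$ be a product of $p$ linearly ordered sets, each with at most $U+1$ elements. We identify $G$ by ranking with a box in $\{0,\dots,U\}^p$. Let $Y_0\subseteq G$ be nonempty and closed upwards, with fewer than $N$ minimal points. Its members are called *blocked*. Let $\Lambda\subseteq G\setminus Y_0$ be a set of *candidates*. An SOP (3.1) *exposes* a point $y\in G$ if $\Phi(y)<\min_{Y_0}\Phi$.

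**Lemma 6.1.**

(a) If every SOP (3.1) exposes at most $m$ candidates, then $M_p(N,U)\ge|\Lambda|/m$.

(b) If exchanging some components between $y$ and $y'$ produces two blocked points, then no SOP (3.1) exposes both $y$ and $y'$.

**Proof.** (a) Run a method on $Y=Y_0$. If some candidate $y$ is never exposed, all the answers are also valid for $Y_0\cup\{y\}$. That set has at most $N$ nondominated points, and $y$ is one of them. The method cannot be correct for both sets.

(b) The exchange preserves $\Phi(y)+\Phi(y')$. $\square$

We write $[q]=\{0,\dots,q-1\}$. We also use the following observation. If any two tuples in a family differ in exactly one position, then that position is the same for all pairs in the family.

### 6.1 An even number of objectives

**Theorem 6.2.** For fixed even $p\ge4$ and $U\ge N$, we have $M_p(N,U)=\Omega(N^{p/2-1})$.

**Proof.** Let $p=2h$ and $q=\lfloor(N-1)/h\rfloor$, with $N$ large. The candidates are

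$$
(k_1,-k_1,\dots,k_h,-k_h),\qquad k\in[q]^h,
$$

and $G$ is the product of their component ranges. Block $y\in G$ if $y_{2r-1}+y_{2r}>0$ for some $r$. The blocked set has $h(q-1)<N$ minimal points and contains no candidate.

Suppose that two candidates differ in both $k_r$ and $k_s$, where $r\ne s$. Give the larger values in components $2r-1,2r$ to one point, and the larger values in components $2s-1,2s$ to the other. Both resulting points are blocked.

By Lemma 6.1(b), the candidates exposed by one SOP vary in only one of the $k_r$. So there are at most $q$ of them, and Lemma 6.1(a) gives $M_p(N,U)\ge q^{h-1}$. $\square$

**Remark 6.3.** The saving of a factor $N$ requires nonconvex summands. In the construction above, replace $(k,-k)$ by $v^k=(2k,\,2(q-k)^2)$ and take $G=\{0,\dots,2q^2\}^p$. Block $y$ if some pair $(y_{2r-1},y_{2r})$ is componentwise at least $(v^k+v^{k+1})/2$ for some $k\in[q-1]$. No candidate is blocked. The segment between any two candidates contains a point that is componentwise at least a blocked point. Hence a nondecreasing convex $\Phi$ exposes at most one candidate, and $q^h$ problems are needed. In particular, (1.1) needs $\Omega(N^2)$ problems for $p=4$.

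### 6.2 An odd number of objectives

**Theorem 6.4.** For fixed odd $p\ge5$ and $U\ge N$, we have $M_p(N,U)=\Omega(N^{\theta_p}/\log N)$.

**Proof.** Write $p=2n+3$ and $\Delta=n^2+n+2$. Let $q\ge2$ be an integer and put $L=q^{n^2}$.

*A set $\Gamma$.* The functions

$$
(s,w)\longmapsto g_1(s)+g_2(Lw-s)+g_3(w)
$$

on $[qL]\times[q]$, with real-valued $g_1,g_2,g_3$, form a vector space of dimension at most $4qL$. Let $\mathcal F$ consist of the sets on which these functions are negative.

The negativity sets of a $d$-dimensional space of functions have Vapnik–Chervonenkis dimension at most $d$ [8]. A family of subsets of an $m$-element set with dimension at most $d$ has at most $(m+1)^d$ members [15]. Hence $|\mathcal F|\le(q^2L+1)^{4qL}$.

Choose $\Gamma\subseteq[qL]\times[q]$ uniformly at random. With probability at least $1/2$, it has at least $q^2L/2$ elements. With probability at most $1/4$, it contains a member of $\mathcal F$ of size at least $\log_2|\mathcal F|+2$. So we may fix $\Gamma$ such that

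$$
|\Gamma|\ge q^2L/2,\quad\text{and every member of }\mathcal F\text{ contained in }\Gamma\text{ has size }O(qL\log q).\tag{6.1}
$$

*The candidates.* For $r=1,\dots,n$ let

$$
k_r=(a_r,b_r,c_r)\in[q]\times[q^n]\times[qL],
$$

so that $k_r$ has $q^\Delta$ possible values. Put $A=\sum_ra_r$ and $B=\sum_rb_r$. For $(s,w)\in[qL]\times[q]$ define the point $y(k,s,w)$ by

$$
y_{2r-1}=k_r,\qquad y_{2r}=-k_r\qquad(1\le r\le n),
$$

$$
y_{p-2}=(s,-B),\qquad y_{p-1}=(Lw-s,-A),\qquad y_p=(-w,B,A).
$$

Tuples are ordered lexicographically. Each component takes $O(q^\Delta)$ values, and $G$ is the product of these ranges. The candidates are the points $y(k,s,w)$ with $(s,w)\in\Gamma$.

*The blocked points.* When a component is compared with a shorter tuple, only its leading entries are used. A point $y\in G$ is blocked if it satisfies one of the following conditions for some choice of the parameters in their ranges:

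- (B1) $y_{2r-1}>k_r$ and $y_{2r}\ge-k_r$, for one index $r$.
- (B2) $y_{p-2}\ge(s)$, $\ y_{p-1}>(Lw-s)$, $\ y_p\ge(-w)$.
- (B3) $y_{p-2}\ge(s)$, $\ y_{p-1}\ge(Lw-s)$, $\ y_p\ge(-w)$, where $(s,w)\notin\Gamma$.
- (B4) $y_{p-2}\ge(s,-B)$, $\ y_{p-1}\ge(Lw-s)$, $\ y_p>(-w,B)$.
- (B5) $y_{p-2}\ge(s)$, $\ y_{p-1}>(Lw-s,-A)$, $\ y_p\ge(-w)$, and $y_{2r-1}\ge(a_r)$, $y_{2r}\ge(-a_r)$ for all $r$.
- (B6) $y_{p-2}\ge(Lx)$, $\ y_{p-1}>(L(w-x-1))$, $\ y_p>(-w,B,A)$, and $y_{2r-1}\ge(a_r,b_r)$, $y_{2r}\ge(-a_r,-b_r)$ for all $r$, where $x\in[q]$.

In (B5) and (B6), $A$ and $B$ are the sums of the parameters $a_r$ and $b_r$ appearing in that condition.

Each instance of a condition defines either the empty set or a set $\{y\in G:z\leqq y\}$. The numbers of instances are at most

$$
nq^\Delta,\quad q^2L,\quad q^2L,\quad nq^n\cdot q^2L,\quad q^n\cdot q^2L,\quad q^2\cdot q^{n(n+1)},
$$

respectively, and each of these is $O(q^\Delta)$. For large $N$ we can therefore take $q=\Theta(N^{1/\Delta})$ so that $Y_0$ has fewer than $N$ minimal points and each component range has at most $N$ elements.

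*No candidate is blocked.* Consider $y(k',s',w')$ with $(s',w')\in\Gamma$ and sums $A',B'$.

Condition (B1) would give $k_r'>k_r\ge k_r'$.

Each of (B2)–(B5) gives $s'\ge s$, $w'\le w$ and $Lw'-s'\ge Lw-s$, and so $(s',w')=(s,w)$. This rules out (B2) and (B3). Condition (B4) would then give $B'\le B<B'$. Condition (B5) would give $A'<A$, although it forces $a_r'=a_r$ for all $r$.

In (B6), adding the first two inequalities gives $w'\ge w$. The inequalities on the first $2n$ components give $A'=A$ and $B'=B$. This contradicts $y_p>(-w,B,A)$.

*Pairs of exposed candidates.* Let $y=y(k,s,w)$ and $y'=y(k',s',w')$ be exposed by one SOP, and suppose that $k_r\ne k_r'$.

Exchange components so that one point receives the larger values in components $2r-1,2r$, and the other receives the larger values in all remaining components. The first point is blocked by (B1). The second is blocked

- by (B1), if $k_{r'}\ne k_{r'}'$ for some $r'\ne r$;
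- by (B2) with parameters $\max\{s,s'\}$ and $\min\{w,w'\}$, if $(s,w)\ne(s',w')$;
- by (B4) with parameter $\min\{B,B'\}$, if $(s,w)=(s',w')$ and $B\ne B'$.

By Lemma 6.1(b), none of these cases occurs. So the parameters of $y$ and $y'$ differ only in $k_r$, and $b_r=b_r'$.

Suppose next that $a_r<a_r'$, so that $A<A'$. Exchange the last three components of $y$ and $y'$. The point that keeps the first $2n$ components of $y$ has last component $(-w,B,A')$. It is blocked by (B6) with $x=\lfloor s/L\rfloor$. The other point has $(Lw-s,-A)$ in component $p-1$. It is blocked by (B5) with the parameters of $y'$. This contradicts Lemma 6.1(b). By symmetry, $a_r=a_r'$.

Thus two distinct candidates exposed by one SOP differ either only in a single $c_r$, or only in $(s,w)$.

*Counting.* The candidates exposed by one SOP therefore all vary in one $c_r$, or all vary in $(s,w)$. In the first case there are at most $qL$ of them.

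In the second case $k$ is fixed. The set of all $(s,w)\in[qL]\times[q]$ for which $y(k,s,w)$ is exposed then belongs to $\mathcal F$. Here infinite values can be replaced by sufficiently large finite ones, since $G$ is finite. By (B3), this set is contained in $\Gamma$. By (6.1), it has size $O(qL\log q)$.

There are at least $q^{n\Delta}\cdot q^2L/2$ candidates. Lemma 6.1(a) gives

$$
M_p(N,U)=\Omega\Big(\frac{q^{n\Delta+1}}{\log q}\Big)=\Omega\Big(\frac{N^{n+1/\Delta}}{\log N}\Big).\qquad\square
$$

## 7 Conclusion

We have studied the separable form shared by the combined scalarizing method and its special cases, with arbitrary summands. It generates the nondominated set of a finite problem with four objectives in linearly many steps. For integer outcomes with $N\le U\le N^{O(1)}$, the number of separable problems needed is now known up to logarithmic factors for every fixed $p\ge4$ other than $5$ and $7$. Table 1 collects the exponents.

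**Table 1.** Exponent of $N$ in $M_p(N,U)$ for $N\le U\le N^{O(1)}$, ignoring logarithmic factors.

| Objectives | Earlier upper bound [12] | Upper bound | Lower bound | Reference |
|---|---|---|---|---|
| $4$ | $2$ | $1$ | $1$ | Theorems 4.1, 6.2 |
| $5$ | $2$ | $3/2$ | $5/4$ | Theorems 5.6, 6.4 |
| $7$ | $3$ | $7/3$ | $17/8$ | Theorems 5.6, 6.4 |
| $2h$, $h\ge3$ | $h$ | $h-1$ | $h-1$ | Theorems 5.6, 6.2 |
| $2h+1$, $h\ge4$ | $h$ | $h-1+\frac1{h^2-h+2}$ | $h-1+\frac1{h^2-h+2}$ | Theorems 5.6, 6.4 |

We have not determined whether (1.2) is also the correct exponent for $p=5$ and $p=7$. It also remains open whether the factor $\log U$ can be removed for $p\ge5$, as it can for $p=4$.
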